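# Minimax Accuracy of Cyclic Stochastic Approximation in the Tracking Problem with Slow Drift and Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study tracking of the minimum point of a smooth nonstationary functional of $d$ variables from noisy values, when only one of $k$ equal blocks of the input may change between consecutive observations. The functional satisfies a strong secant inequality, its minimum point moves by at most $\delta$ per step, and the noise is independent of the observer's randomization. For fixed curvature bounds with ratio at least 2 and all sufficiently small $\delta$, the least achievable root-mean-square error is shown to be of order $(\Pi d^2\sigma^2\delta)^{1/5}$. Here $\Pi=k$ if consecutive differences of the noise are bounded by $\sigma$, $\Pi=k/\ln^2(2k)$ if the noise is bounded by $\sigma$ in mean square, and $\Pi=1$ if it is also uncorrelated. If the noise is bounded by $\sigma$ pointwise, and the functionals are nonrandom, with slowly varying gradients and minimum points in a known ball, then $\Pi=k/\ln^3(2k)$. Thus differences of paired observations are optimal in order in the first case, and can be improved upon in the other three.

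*Keywords*: stochastic approximation, cyclic approach, parameter tracking, unknown-but-bounded noise, minimax error, Brownian sheet

## 1. INTRODUCTION

In sensor networks and other multi-agent systems, a common quality index often depends on parameters that belong to different agents. Limits on communication or actuation make the agents take turns, so that only a small part of the parameter vector changes between two measurements. Meanwhile the optimum drifts, and the measurements contain errors of unknown statistical nature. It is natural to ask how much accuracy is lost by taking turns.

Stochastic approximation with a randomized input goes back to [1–3]. Its constant-step version was analyzed for tracking under unknown-but-bounded noise in [4] and combined with a consensus protocol in [5]. Cyclic versions with decreasing steps were developed in [6, 7], and online coordinate methods with access to gradients were studied in [8]. The closest work is that of Granichin and Erofeeva [9]. They state an upper bound on the tracking error of a cyclic algorithm that updates each block from the difference of two consecutive observations. They give no lower bound.

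When the function is fixed and the inputs are unrestricted, the optimal rates are known [2, 10, 11]; see [12, 13] for recent results on higher smoothness and adversarial errors. For a strongly convex function with Lipschitz gradient, $N$ observations locate the minimum point with an error of order $(d^2\sigma^2/N)^{1/4}$. Equating this to the displacement $N\delta$, in the spirit of [14], suggests the tracking error $(d^2\sigma^2\delta)^{1/5}$. We therefore claim no novelty for the exponent $1/5$. Our subject is the effect of the cyclic restriction, which these results do not address.

We determine this effect up to a constant factor, for slow drift and a fixed condition number. The lower bounds apply to all procedures, including those that choose the active coordinates adaptively. The matching algorithms keep the trial perturbation on the inactive blocks and extract the response of each block from many observations. To our knowledge, the resulting factors $k/\ln^2(2k)$ and $k/\ln^3(2k)$ are new.

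Several tools come from other fields. Measuring many perturbations at once is the idea of weighing designs [15]. Our linear filter is built from truncated Hilbert kernels, which also produce the logarithm in the triangular truncation problem [16]. Our nonlinear filter follows Huber's principle of the least informative distribution [17], and its analysis rests on Talagrand's theorem on the Brownian sheet [18]. The lower bounds use the multiscale random walk of Dekel, Ding, Koren, and Peres [19], a relative of the binary tree mechanism in differential privacy [20].

Section 2 contains the problem statement, the algorithms, and the upper bounds. Section 3 gives the lower bounds and revisits the algorithm of [9]. Section 4 works out particular noise models, and Section 5 lists the remaining questions. All proofs are collected in the Appendix.

## 2. CYCLIC STOCHASTIC APPROXIMATION WITH A SUSTAINED PERTURBATION

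### 2.1. Tracking under a Restriction on Input Changes

Let $d=ks$. Split the coordinates of $\mathbb R^d$ into $k$ blocks of size $s$, with coordinate projectors $P_1,\dots,P_k$. At times $t=1,2,\dots$ the observer chooses $x_t\in\mathbb R^d$ and receives

$$y_t=f_t(x_t)+v_t. \tag{1}$$

Both the differentiable functions $f_t$ and the noise $v_t$ may be random. Let $\mathcal F_t$ be generated by $(f_r,v_r)$, $r\le t$, with $\mathcal F_0$ trivial. The goal is to follow the minimum point $\theta_t$ of the average risk

$$F_t(x)=\mathrm E[f_t(x)\mid\mathcal F_{t-1}].$$

We count the value at the optimum as part of $v_t$, so that $f_t(\theta_t)=0$. For convenience, $f_0=f_1$ and $\theta_0=\theta_1$.

A *procedure* chooses $x_t$ from $y_1,\dots,y_{t-1}$ and an estimate $\widehat\theta_t$ from $y_1,\dots,y_t$, possibly with internal randomization.

**Definition.** A procedure is *admissible* if $x_t$ and $x_{t-1}$ always differ in at most $2s$ coordinates. Its *tracking error* is

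$$L=\limsup_{t\to\infty}\big(\mathrm E\|\widehat\theta_t-\theta_t\|^2\big)^{1/2}.$$

The algorithms of Section 2.3 change at most one block at a time. We allow $2s$ coordinates so that the lower bounds also cover the algorithm of [9], which resets one block when it activates the next.

### 2.2. Assumptions on the Functional and the Noise

Fix $M\ge\mu>0$, $\delta>0$, and $c_1,c_2\ge0$, and put $\kappa=M/\mu$. The following conditions are imposed for all $t$ and $x$.

1. *Secant inequality:* $\langle x-\theta_t,\nabla F_t(x)\rangle\ge\mu\|x-\theta_t\|^2$.
2. *Smoothness:* $\nabla f_t$ is $M$-Lipschitz.
3. *Gradient at the optimum:* $\mathrm E\|\nabla f_t(\theta_t)\|^2\le c_1^2$.
4. *Drift:* $\mathrm E\|\theta_t-\theta_{t-1}\|^2\le\delta^2$.
5. *Variation of the function:* for $t\ge2$,
$$\mathrm E[(f_t(x)-f_{t-1}(x))^2\mid\mathcal F_{t-2}]\le c_2^2(\|x-\theta_{t-1}\|+\delta)^2.$$
6. *Independence:* the sequence $\{(f_t,v_t)\}$ is independent of the observer's randomization.

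Neither convexity nor separability over the blocks is assumed.

Let $J=1+\lfloor\log_2k\rfloor$. We consider four classes of noise and assign an *effective level* $\sigma_*$ to each. Below, $\sigma>0$, $\psi:\mathbb N\to(0,\infty)$ is any nondecreasing function, and $\psi_l=\psi(2^{l-1})$.

| Class | Condition | $\sigma_*^{-2}$ |
|---|---|---|
| (a) | $\lvert v_t-v_{t-1}\rvert\le\sigma$ | $1/\sigma^2$ |
| (b) | $\mathrm E(v_{t+\tau}-v_t)^2\le\psi(\tau)$ for all $\tau\ge1$ | $\sum_{l=1}^J l/\psi_l$ |
| (c) | $\mathrm Ev_t^2\le\sigma^2$, and $\mathrm Ev_tv_{t'}=0$ for $t\ne t'$ | $k/\sigma^2$ |
| (d) | $\lvert v_t\rvert\le\sigma$ | $J^3/\sigma^2$ |

In classes (a), (b), and (d) the noise need not be centered or random. All results will be expressed through

$$\varepsilon_0=\left(\frac{k\,d^2\sigma_*^2\,\delta}{\mu^2}\right)^{1/5},\qquad \varepsilon=\kappa^{2/5}\varepsilon_0. \tag{2}$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

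### 2.3. The Cyclic Algorithm

**Algorithm.** Choose $\alpha,\beta>0$ and a nonrandom initial estimate. A cycle consists of $4k$ observations, which we number $1,\dots,4k$. Let $\widehat\theta$ be the estimate at its start.

1. Draw a vector $\Delta$ of $d$ independent symmetric signs. Independently, choose a block uniformly at random, and order the blocks cyclically starting from it. Let $r(u)$ be the position of block $u$ in this order.
2. At time $r(u)$, set block $u$ of the input to $P_u(\widehat\theta-\beta\Delta)$. At time $2k+r(u)$, set it to $P_u(\widehat\theta+\beta\Delta)$. At all other times leave it unchanged.
3. Compute the responses $R_1,\dots,R_k$ by a filter described below. At the end of the cycle replace $\widehat\theta$ by

$$\widehat\theta-\alpha\widehat g,\qquad \widehat g=\frac1{2\beta}\sum_{u=1}^kR_{r(u)}P_u\Delta. \tag{3}$$

The estimate is held constant between updates.

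For classes (a)–(c) we use the *linear filter*

$$R_r=\mathcal D_ry=\sum_{m=1}^kp_m\,(y_{2k+r-1+m}-y_{2k+r-m}),\qquad p_m\ge0,\quad\sum_mp_m=1. \tag{4}$$

In class (a) take $p_1=1$, and in class (c) take $p_m=1/k$. In class (b) take $p_m$ proportional to

$$\widetilde p_m=\frac1{2m-1}\sum_{l\le J:\ n_l\ge m}\frac1{\psi_l},\qquad n_l=\lceil2^{(l-1)/2}\rceil\le k. \tag{5}$$

For class (d), consider the bounded convex domain

$$K=\{\xi\in\mathbb R^k:\ |\xi_1+\dots+\xi_j|<3\sigma,\ \ j=1,\dots,k\}.$$

Let $\lambda$ be the first Dirichlet eigenvalue of $-\operatorname{div}\nabla$ on $K$, and let $\varphi>0$ be its eigenfunction. The *nonlinear filter* is

$$(R_1,\dots,R_k)=\Phi(Y),\qquad \Phi=-\frac k\lambda\nabla\ln\varphi,\qquad Y_r=y_{2k+r}-y_{2k+r-1}, \tag{6}$$

with $\Phi=0$ outside $K$.

### 2.4. Upper Bounds on the Tracking Error

**Theorem 1.** *Let assumptions 1–6 hold, and let the noise belong to class* (a), (b), *or* (c). *If*

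$$\alpha\le\frac{\mu}{4d(M+kc_2/\beta)^2},$$

*then algorithm* (3), (4), *with the weights specified above, satisfies*

$$L\le C\left[\frac{k\delta}{\alpha\mu}+\kappa\beta\sqrt d+\sqrt{\frac{\alpha d}\mu}\left(\frac{\sigma_*}\beta+c_1+M\beta d\right)\right]. \tag{7}$$

*In particular, if $\varepsilon(2\mu\varepsilon+c_1+2kc_2)\le\sigma_*$, then $L\le C\varepsilon$ for*

$$\alpha=\frac{k\delta}{\mu\varepsilon},\qquad\beta=\frac{\varepsilon}{\kappa\sqrt d}. \tag{8}$$

For class (d) we need a narrower family of functionals. Fix a known ball $\Theta=\{x:\|x\|\le r_0\}$, $r_0>0$. Call the sequence $\{f_t\}$ *regular* if it is nonrandom, $\theta_t\in\Theta$, and

$$\|\nabla f_t(x)-\nabla f_{t-1}(x)\|\le M\delta\quad\text{for all }t,x. \tag{9}$$

For example, (9) holds for the translates $f_t(x)=f(x-\theta_t)$ of a fixed function.

**Theorem 2.** *Let assumptions 1–6 hold, let $\{f_t\}$ be regular, and let the noise belong to class* (d). *Run algorithm* (3), (6) *with parameters* (8), *starting in $\Theta$ and projecting each new estimate onto $\Theta$. There is $\delta_0=\delta_0(d,k,\mu,M,\sigma,r_0)>0$ such that $L\le C\varepsilon$ whenever $\delta\le\delta_0$.*

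## 3. LIMITS OF ACCURACY OF CYCLIC PROCEDURES

### 3.1. Lower Bound and Minimax Error

**Theorem 3.** *Fix one of the classes* (a)–(d). *Let $M\ge2\mu$, $c_2\ge2\mu\delta$, and $\varepsilon_0\ge10k\delta$. For every admissible procedure there exist functions $f_t$ and a noise of this class, satisfying assumptions 1–6, for which*

$$L\ge\varepsilon_0/100.$$

*The functions are nonrandom, $\mu$-strongly convex, and separable over the coordinates. They satisfy* (9) *and $\|\theta_t\|\le\varepsilon_0$. In class* (b) *the noise also satisfies $\mathrm Ev_t^2\le\psi_J$.*

Let $L^*$ be the infimum, over admissible procedures, of the supremum of $L$ over all problems that satisfy assumptions 1–6 with noise in the given class. In class (d) the supremum is restricted to regular sequences. Since $\varepsilon_0$ is proportional to $\delta^{1/5}$, Theorems 1–3 yield our main result.

**Corollary.** *Let $M\ge2\mu$ and $c_2>0$. In each of the classes* (a)–(d), *for all sufficiently small $\delta$,*

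$$\frac1{100}\left(\frac{kd^2\sigma_*^2\delta}{\mu^2}\right)^{1/5}\le L^*\le C\kappa^{2/5}\left(\frac{kd^2\sigma_*^2\delta}{\mu^2}\right)^{1/5}. \tag{10}$$

The ratio of the two bounds depends only on $\kappa$. The threshold for $\delta$ depends on the other parameters as well.

### 3.2. The Algorithm with Paired Observations

In [9] the inactive blocks of the input are set to zero. With symmetric perturbations, a cycle has $2k$ observations and takes the form

$$x_{2u-1}=P_u(\widehat\theta-\beta\Delta),\quad x_{2u}=P_u(\widehat\theta+\beta\Delta),\quad
\widehat\theta\leftarrow\widehat\theta-\alpha P_u\Delta\,\frac{y_{2u}-y_{2u-1}}{2\beta}, \tag{11}$$

for $u=1,\dots,k$. The hypotheses there are imposed block by block. We use the following version of them.

**Condition B.** Assumptions 4 and 6 hold. For each $u$, the functions $f_t(x)-f_t(P_u\theta_t)$, restricted to the range of $P_u$, satisfy assumptions 1–3 and 5 with minimum points $P_u\theta_t$. The quantities $v'_t=v_t+f_t(P_u\theta_t)$, where $u$ is the active block, satisfy $\mathrm E(v'_{2n}-v'_{2n-1})^2\le\sigma^2$.

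Compared with the printed assumptions of [9], the drift bound here concerns the whole vector, and consecutive functions are compared at the same point, as in [4].

**Theorem 4.** *Under Condition B, if $\alpha\le\mu/(4s(M+c_2/\beta)^2)$, then algorithm* (11) *satisfies* (7) *with $\sigma_*=\sigma$. With parameters* (8) *and sufficiently small $\delta$, it has $L\le C\kappa^{2/5}\varepsilon_0$. If $M\ge2\mu$, $c_2>0$, and $\delta$ is sufficiently small, every admissible procedure has $L\ge c\varepsilon_0$ on some problem satisfying Condition B.*

The bound in [9, Theorem 1] contains a term of order $\kappa\beta\sqrt k\,d^{3/2}$. The corresponding term in (7) is smaller by the factor $d\sqrt k$.

Moreover, formula (16) of [9] cannot hold as printed. For $k=1$, nonrandom functions with zero minimum value, and $\alpha=\beta=\delta$, it gives an error $O(\delta^{1/2})$, which Theorem 3 excludes. Thus (7) also corrects the dependence on $\alpha$ and $\beta$.

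## 4. EXAMPLES

Fix $\kappa\ge2$ and write (10) as $L^*\asymp(\Pi d^2\sigma^2\delta/\mu^2)^{1/5}$. For $k=1$ the inputs are unrestricted, so $\Pi$ measures the cost of taking turns.

| Information about the noise | Order of $\Pi$ |
|---|---|
| Bounded consecutive differences | $k$ |
| Bounded in mean square | $k/\ln^2(2k)$ |
| Bounded pointwise (regular $\{f_t\}$) | $k/\ln^3(2k)$ |
| Bounded in mean square and uncorrelated | $1$ |

For the second row, apply Theorem 1 with $\psi\equiv4\sigma^2$, and Theorem 3, including its last assertion, with $\psi\equiv\sigma^2$.

Class (b) also covers slowly wandering errors. If $\psi(\tau)=\sigma^2\log_2^\gamma(2\tau)$ with fixed $\gamma\ge0$, then

$$\Pi\asymp\begin{cases}k/J^{2-\gamma},&\gamma<2,\\ k/\ln(2J),&\gamma=2,\\ k,&\gamma>2.\end{cases}$$

For a general fixed $\psi$, with $\sigma^2=\psi(1)$, we have $\Pi=o(k)$ exactly when $\sum_{l\ge1}l/\psi(2^{l-1})$ diverges.

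A procedure that uses only the differences $y_{2n}-y_{2n-1}$ cannot obtain the gains in the table. In class (a), Theorem 3 is proved with a random walk whose steps $\sigma\xi_t$ are independent, centered, and bounded by $\sigma$. Such a procedure behaves identically under the noise $v_{2n-1}=0$, $v_{2n}=\sigma\xi_{2n}$, which belongs to both (c) and (d). Its worst-case error is therefore still at least $c(kd^2\sigma^2\delta/\mu^2)^{1/5}$ for small $\delta$.

## 5. CONCLUSION

For slow drift and a fixed condition number, we have found the order of the minimax error of cyclic tracking as a function of the dimension, the number of blocks, the drift, and the information about the noise. Paired observations suffice when only consecutive differences of the noise are bounded. A bound on the noise itself allows an improvement by a factor that grows without limit with the number of blocks.

Three questions remain. The bounds in (10) differ by $\kappa^{2/5}$. The regime of fast drift or very weak noise is not covered. Finally, filter (6) requires an eigenfunction in $k$ dimensions, and the threshold in Theorem 2 is not explicit. An easily computed filter with the same accuracy, valid without regularity, would be useful.

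## APPENDIX

For a random vector $X$, write $[\![X]\!]=(\mathrm E\|X\|^2)^{1/2}$. The first two lemmas are estimates of a standard kind.

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ have an $M$-Lipschitz gradient, and let $\Delta$ consist of independent symmetric signs. Put $G=\beta^{-1}\mathrm E\,\Delta f(x+\beta\Delta)$. Then*

$$\|G-\nabla f(x)\|\le2M\beta\sqrt n,\qquad[\![f(x+\beta\Delta)-f(x)]\!]\le\beta\|\nabla f(x)\|+M\beta^2n/2.$$

*Proof.* Let $\Delta^i$ be $\Delta$ with its $i$th entry replaced by an independent variable $U$, uniform on $[-1,1]$. Integration along this coordinate gives $G_i=\mathrm E\,\partial_if(x+\beta\Delta^i)$. Since $\mathrm E|U-\Delta_i|=1$, this differs from $\mathrm E\,\partial_if(x+\beta\Delta)$ by at most $M\beta$. Also $\|\nabla f(x+\beta\Delta)-\nabla f(x)\|\le M\beta\sqrt n$. This proves the first inequality. The second follows from Taylor's formula. ∎

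**Lemma 2.** *Let $Z=[\![z]\!]$, $A\ge\mu$, and $0<\alpha\le\mu/(4A^2)$. Suppose that*

$$\mathrm E\langle z,g\rangle\ge\tfrac34\mu Z^2-\mu B_0^2,\qquad[\![g]\!]\le AZ+B,\qquad Z_+\le[\![z-\alpha g]\!]+D,$$

*where $Z_+\ge0$. Then*

$$Z_+^2\le\Big(1-\frac{\alpha\mu}2\Big)Z^2+3\alpha\mu\left(B_0^2+\frac{\alpha B^2}\mu+\frac{D^2}{\alpha^2\mu^2}\right).$$

*Proof.* Expanding the square gives

$$[\![z-\alpha g]\!]^2\le(1-\alpha\mu)Z^2+2\alpha\mu B_0^2+2\alpha^2B^2.$$

Now use $(a+D)^2\le(1+\alpha\mu/2)a^2+(1+2/(\alpha\mu))D^2$ and $\alpha\mu\le1/4$. ∎

**Lemma 3.** *In classes* (a)–(c), *in every cycle,*

$$\frac1k\sum_{r=1}^k\mathrm E(\mathcal D_rv)^2\le C\sigma_*^2.$$

*Proof.* In classes (a) and (c), each term is at most $\sigma^2$ and $2\sigma^2/k$, respectively. Consider class (b), and put $I=\sum_{l\le J}l/\psi_l$. The normalizing sum of the weights satisfies

$$\sum_m\widetilde p_m\ge\sum_l\frac{\ln(2n_l)}{2\psi_l}\ge\frac I6. \tag{A.1}$$

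*Spectral bound.* Extend $v_1,\dots,v_{4k}$ by the reflection $\bar v_{8k+1-t}=v_t$ to a sequence $\bar v$ of period $8k$. Folding does not increase lags, so $\mathrm E(\bar v_{t+\tau}-\bar v_t)^2\le\psi(\tau)$. Let $S$ be the measure that gives mass

$$\mathrm E\Big|\frac1{8k}\sum_{t=1}^{8k}\bar v_te^{-i\omega t}\Big|^2$$

to each nonzero Fourier frequency $\omega\in(-\pi,\pi]$. Parseval's identity gives $\int4\sin^2(\tau\omega/2)\,dS\le\psi(\tau)$.

For $n\ge1$ we have

$$\frac1n\sum_{\tau=1}^n\sin^2(\tau\omega/2)\ge c\min(1,n|\omega|)^2.$$

Indeed, for $n|\omega|\le\pi$ use $\sin x\ge2x/\pi$ on $[0,\pi/2]$. Otherwise use $\sum_{\tau\le n}\cos\tau\omega\le\pi/(2|\omega|)\le n/2$.

Set $\chi_l=\min(1,2^{l-1}|\omega|)$ and $E_l=\{\chi_l=1\}$. The sets $E_l$ increase with $l$, and the preceding estimates give

$$S(E_l)\le\int\chi_l^2\,dS\le C\psi_l. \tag{A.2}$$

*Transfer function.* The filter with weights $\widetilde p_m$ has a transfer function of modulus $2|\sum_lH_{n_l}/\psi_l|$, where

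$$H_n(\omega)=\sum_{m=1}^n\frac{\sin((2m-1)\omega/2)}{2m-1},\qquad|H_n(\omega)|\le\min(3,\,n|\omega|/2).$$

To check the bound 3, put $\phi=|\omega|/2$. The terms with $m\le1/\phi$ contribute at most 1. The remaining terms contribute at most $\pi/2$ by Abel summation, because

$$\sum_{m\le n}\sin(2m-1)\phi=\frac{\sin^2n\phi}{\sin\phi}\in\Big[0,\frac\pi{2\phi}\Big].$$

It follows that

$$|H_{n_l}|\le3\cdot\mathbf 1_{E_l}+2^{-(l-1)/2}\chi_l.$$

By (A.2),

$$\int\Big(\sum_l\frac{\mathbf 1_{E_l}}{\psi_l}\Big)^2dS\le2\sum_{l\le l'}\frac{S(E_l)}{\psi_l\psi_{l'}}\le CI,$$

and

$$\Big\|\sum_l\frac{2^{-(l-1)/2}\chi_l}{\psi_l}\Big\|_{L^2(S)}\le C\sum_l\frac{2^{-(l-1)/2}}{\sqrt{\psi_l}}\le\frac C{\sqrt{\psi_1}}\le C\sqrt I.$$

The $k$ values $\mathcal D_rv$ are among the $8k$ outputs of the normalized filter applied to $\bar v$. By Parseval's identity and (A.1), their mean squares sum to at most $CkI/I^2=Ck\sigma_*^2$. ∎

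**Proof of Theorem 1.** Fix a cycle and use its local time, with 0 denoting the end of the previous cycle. Put $z=\widehat\theta-\theta_0$, $Z=[\![z]\!]$, and $D=4k\delta$. The displacements $e_t=\theta_t-\theta_0$ satisfy $[\![e_t]\!]\le D$.

*Mean direction.* For $k\le t\le4k$ we have $x_t=\widehat\theta+\beta S_t\Delta$, where $S_t$ is a diagonal sign matrix determined by the order of the blocks. Let $G_t$ be the vector of Lemma 1 for $f_t$ at $\widehat\theta$. Since $S_t\Delta$ has the same law as $\Delta$, averaging over $\Delta$ alone gives

$$\mathrm E_\Delta\,\Delta f_t(x_t)=\beta S_tG_t. \tag{A.3}$$

The noise contributes zero to the corresponding average of $\widehat g$, by assumption 6. Block $u$ has sign $-1$ before time $2k+r(u)$ and sign $+1$ from that time on. Hence

$$\mathrm E_\Delta P_u\widehat g=\tfrac12\sum_mp_mP_u\big(G_{2k+r(u)-1+m}+G_{2k+r(u)-m}\big).$$

Each $r(u)$ is uniform on $\{1,\dots,k\}$. After averaging over the order, all blocks therefore have the same time weights. Thus the mean of $\widehat g$ over the current randomization is a fixed convex combination of the vectors $G_t$, $k<t\le4k$.

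The tower property gives $\mathrm E\langle z,\nabla f_t(\widehat\theta)\rangle=\mathrm E\langle z,\nabla F_t(\widehat\theta)\rangle$. By assumptions 1 and 2,

$$\langle z,\nabla F_t(\widehat\theta)\rangle\ge\mu\|z-e_t\|^2-M\|e_t\|\,\|z-e_t\|. \tag{A.4}$$

Together with Lemma 1, this yields

$$\mathrm E\langle z,\widehat g\rangle\ge\mu Z^2-(3MD+2M\beta\sqrt d)Z-MD^2\ge\tfrac34\mu Z^2-\mu B_0^2, \tag{A.5}$$

where $B_0=C\kappa(D+\beta\sqrt d)$.

*Second moment.* Lemma 1 and assumptions 2 and 3 give

$$[\![f_t(x_t)-f_t(\widehat\theta)]\!]\le\beta\big(c_1+M(Z+D)\big)+M\beta^2d/2.$$

For two times $t,t'$ paired in (4), assumption 5 gives

$$[\![f_t(\widehat\theta)-f_{t'}(\widehat\theta)]\!]\le2kc_2(Z+D).$$

Since $\|\widehat g\|^2=s\sum_r(\mathcal D_ry)^2/(4\beta^2)$, Lemma 3 implies $[\![\widehat g]\!]\le AZ+B$ with

$$A=\sqrt d\,(M+kc_2/\beta),\qquad B=AD+\sqrt d\,(C\sigma_*/\beta+c_1+M\beta d).$$

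*Iteration.* Apply Lemma 2 to successive cycles. The step condition implies $\kappa D\le D/(\alpha\mu)$ and $\sqrt{\alpha/\mu}\,AD\le D/2$. Between updates the error increases by at most $D$. This proves (7).

For parameters (8), the first two terms in (7) equal $\varepsilon$, and $\sqrt{\alpha d/\mu}=\varepsilon\beta/\sigma_*$. The step condition becomes $2\varepsilon(M\beta+kc_2)\le\sigma_*$, which holds because $M\beta\le\mu\varepsilon$. Finally,

$$c_1\beta+M\beta^2d\le c_1\varepsilon+\mu\varepsilon^2\le\sigma_*,$$

so the third term is at most $2\varepsilon$. ∎

The proof of Theorem 2 uses the following published result.

**Theorem (Talagrand [18]).** *If $\mathcal B$ is the standard Brownian sheet on $[0,1]^2$, then for all sufficiently small $\eta>0$*

$$\mathrm P\{\sup|\mathcal B|\le\eta\}\le\exp\big(-c\,\eta^{-2}\ln^3(1/\eta)\big).$$

**Lemma 4.** *The eigenvalue in* (6) *satisfies $\lambda\ge ckJ^3/\sigma^2$.*

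*Proof.* By scaling, take $3\sigma=1$. The processes

$$X_j(t)=\sqrt k\,\big[\mathcal B(j/k,t)-\mathcal B((j-1)/k,t)\big],\qquad j=1,\dots,k,$$

form a standard Brownian motion $X$ in $\mathbb R^k$. Let $\mathcal A$ be the event that $X(t)\in\overline K$ for all $t\le1$. Equivalently, $|\mathcal B(j/k,t)|\le k^{-1/2}$ for all $j$ and all $t\le1$.

Brownian motion killed at the boundary satisfies

$$e^{-\lambda/2}\varphi(x)=\mathrm E\big[\varphi(x+X(1));\ x+X(t)\in K\text{ for all }t\le1\big].$$

By Anderson's inequality [21], translating a symmetric convex set does not increase its centered Gaussian measure. The right-hand side is therefore at most $\mathrm P(\mathcal A)\sup\varphi$. Taking the supremum over $x$ gives $e^{-\lambda/2}\le\mathrm P(\mathcal A)$.

On each strip $[(j-1)/k,j/k]\times[0,1]$, subtract from $\mathcal B$ its linear interpolation in the first variable between the two edges. The $k$ remainders are independent of one another and of $X$. After rescaling that variable, each has the law of $k^{-1/2}(\mathcal B(x,t)-x\mathcal B(1,t))$. Hence each is uniformly bounded by $k^{-1/2}$ with a probability $p_0>0$ that does not depend on $k$. For large $k$, Talagrand's theorem now gives

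$$e^{-\lambda/2}p_0^k\le\mathrm P\{\sup|\mathcal B|\le2k^{-1/2}\}\le e^{-ck\ln^3k}.$$

This proves the claim for all $k$ above an absolute threshold. For the finitely many remaining $k$, it follows from $\lambda>0$ after decreasing $c$. ∎

**Proof of Theorem 2.** The field $\Phi$ is smooth in $K$. The eigenvalue equation gives

$$\gamma(\xi):=\frac1k\operatorname{div}\Phi(\xi)=1+\frac\lambda{k^2}\|\Phi(\xi)\|^2.$$

Therefore, by Lemma 4,

$$\gamma\ge1,\qquad\|\Phi\|^2\le Ck\sigma_*^2\gamma. \tag{A.6}$$

Condition on the entire noise sequence, as assumption 6 permits. In this proof the constants in $O(\cdot)$ depend only on $d,k,\mu,M,\sigma,r_0$. By (8), $\delta=O(\beta^5)$, and $\alpha,\beta\to0$ as $\delta\to0$.

Fix a cycle, and keep the notation $z,Z,D$ of the previous proof. Now $\|z\|\le2r_0$. Let $f$ be the function at local time 0, and let $G$ be its vector from Lemma 1 at $\widehat\theta$. By (9) and the normalization $f_t(\theta_t)=0$, we have $f_t(x_t)=f(x_t)+O(\delta)$ for $2k\le t\le3k$. Thus

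$$Y=V+W+O(\delta),$$

where $V_r=v_{2k+r}-v_{2k+r-1}$ and $W_r=f(x_{2k+r})-f(x_{2k+r-1})$. Moreover, $\|W\|=O(\beta\|z\|+\beta^2)$.

All partial sums of $V$ are at most $2\sigma$ in absolute value. For small $\delta$, both $V$ and $Y$ therefore lie in a fixed compact convex subset of $K$, and

$$\Phi(Y)=\Phi(V)+\Phi'(V)W+O(\delta+\|W\|^2). \tag{A.7}$$

By (A.3), $\mathrm E_\Delta[W_rP_u\Delta]$ equals $2\beta P_uG$ if $r=r(u)$, and is zero otherwise. Hence

$$\mathrm E_\Delta P_u\widehat g=\partial_{r(u)}\Phi_{r(u)}(V)\,P_uG+O(\beta\|z\|+\beta^3).$$

Averaging over the order replaces the diagonal derivative by $\gamma=\gamma(V)$, the same number for every block. Under our conditioning this number is nonrandom, and $1\le\gamma=O(1)$. For small $\delta$, assumption 1 and Lemma 1 give

$$\mathrm E\langle z,\widehat g/\gamma\rangle\ge\tfrac78\mu Z^2-3M\beta\sqrt d\,Z\ge\tfrac34\mu Z^2-18\mu\varepsilon^2.$$

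By (A.6) and (A.7), again for small $\delta$,

$$\|\widehat g/\gamma\|\le\frac{\sqrt s\,\|\Phi(V)\|}{2\beta\gamma}+O(1)\le\frac{C\sigma_*\sqrt d}{\beta\sqrt\gamma}=:B.$$

Projection onto $\Theta$ does not increase the distance to $\theta_0$. Apply Lemma 2 with $g=\widehat g/\gamma$, $A=M$, and step $\alpha\gamma$, which meets the step condition for small $\delta$. Since $\alpha\gamma B^2/\mu\le C\varepsilon^2$ and $D/(\alpha\gamma\mu)\le4\varepsilon$, there is an absolute constant $C_1$ such that

$$Z_+^2-C_1\varepsilon^2\le(1-\alpha\gamma\mu/2)(Z^2-C_1\varepsilon^2).$$

After $T$ cycles we have $Z^2\le C_1\varepsilon^2+4r_0^2(1-\alpha\mu/2)^T$, for every noise sequence. It remains to average over the noise and add the displacement within a cycle, which is at most $D=o(\varepsilon)$. ∎

**Proof of Theorem 3.** We use the density $\nu(x)=\cos^2(\pi x/2)$ on $[-1,1]$, extended by zero. It is continuously differentiable, and its score $\nu'/\nu$ has mean zero and variance $\pi^2$. Let $\xi_n$ be independent variables with this density. Put

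$$N=\lfloor\varepsilon_0/(10\delta)\rfloor\ge k,\qquad h=N\delta/\sqrt d.$$

*Step 1: the noise.* In class (a), take $v_t=v_{t-1}+\sigma\xi_t$ with $v_0=0$. In class (c), take $v_t=\sigma\xi_t$.

For classes (b) and (d) we adapt the walk of [19]. The *level* of an integer $n\ge0$ is the largest $j\le J$ such that $2^{j-1}$ divides $n$. For $n$ of level $j$, set

$$\bar v_n=\begin{cases}\bar v_{n-2^{j-1}}+\sqrt{q_j}\,\xi_n,&j<J,\\ \sqrt{q_J}\,\xi_n,&j=J.\end{cases}$$

Let $v_t=\bar v_{t+U}$, where $U$ is independent and uniform on $\{0,\dots,2^{J-1}-1\}$.

Unwinding the recursion expresses $\bar v_n$ as a sum over $j\le J$. The $j$th term is $\sqrt{q_j}\,\xi_{n'}$ if $n'=2^{j-1}\lfloor n/2^{j-1}\rfloor$ has level $j$, and is zero otherwise. The indices $n'$ for $t+U$ and $t+\tau+U$ differ with probability $\min(1,\tau2^{1-j})$. Consequently,

$$|v_t|\le\sum_j\sqrt{q_j},\qquad \mathrm Ev_t^2\le\sum_jq_j,\qquad
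\mathrm E(v_{t+\tau}-v_t)^2\le2\sum_jq_j\min(1,\tau2^{1-j}). \tag{A.8}$$

In class (d), take $q_j=\sigma^2/J^2$. Then $|v_t|\le\sigma$ and $\sum_j1/q_j=\sigma_*^{-2}$.

In class (b), take

$$w_j=\sum_{l=\lceil j/2\rceil}^J\frac1{\psi_l},\qquad\frac1{q_j}=24\sum_{i\le j}2^{(i-j)/2}w_i.$$

The sequence $w_j$ is nonincreasing, $w_l\ge l/(2\psi_l)$, and $\sum_jw_j\le2\sigma_*^{-2}$. Hence $\sum_j1/q_j\le168\sigma_*^{-2}$.

Given $\tau\ge1$, put $l=\min(J,1+\lfloor\log_2\tau\rfloor)$. Then

$$\sum_{j\le l}q_j\le\frac l{24w_l}\le\frac{\psi_l}{12},\qquad
\sum_{j>l}q_j\tau2^{1-j}\le\frac2{24w_l}\sum_{r\ge1}2^{-r/2}\le\frac{5\psi_l}{12}.$$

By (A.8), $\mathrm E(v_{t+\tau}-v_t)^2\le\psi_l\le\psi(\tau)$ and $\mathrm Ev_t^2\le\psi_J$.

*Step 2: an information estimate.* In all four constructions, $v_t$ equals the noise at an earlier time $t^-$ plus a fresh variable of density $\nu$ multiplied by a scale $\sigma_t$. The time $t^-$ may be absent, in which case terms indexed by it are read as zero.

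Let a sequence $g_t$ vanish for $t\le t_0$. Suppose that $|g_t|\le a$ and $\sum|g_t-g_{t-1}|\le\mathcal V$ on $t_0<t\le t_0+N$. Then

$$\sum_{t=t_0+1}^{t_0+N}\frac{(g_t-g_{t^-})^2}{\sigma_t^2}\le\frac{168}{\sigma_*^2}\Big(2a\mathcal V+\frac{3a^2N}k\Big). \tag{A.9}$$

This is immediate for classes (a) and (c). For the multiscale walk, the intervals $(t^-,t]$ of a given level $j<J$ are disjoint, so that level contributes at most $2a\mathcal V/q_j$. Level $J$ occurs at most $2N/k+1\le3N/k$ times and contributes at most $3a^2N/(kq_J)$. Summing over the levels proves (A.9).

*Step 3: the functions.* Let $b$ be the odd function with

$$b'(x)=\min\{1,(4h-|x|)_+/(3h)\}.$$

Then $b(x)=x$ on $[-h,h]$, $|b|\le5h/2$, and $b'$ is $1/(3h)$-Lipschitz. For $\theta_t\in[-h,h]^d$, set

$$f_t(x)=\frac{3\mu}2\sum_{i=1}^d\Big(\frac{x_i^2}2-\theta_{t,i}\,b(x_i)+\frac{\theta_{t,i}^2}2\Big).$$

The Hessian is diagonal, with entries in $[\mu,2\mu]$ almost everywhere. The minimum point is $\theta_t$, and $f_t(\theta_t)=0$.

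Divide time into episodes $(t_0,t_0+2N]$. In each episode draw a new vector $\zeta$ with independent coordinates of density $\nu$, and put

$$\theta_t=\rho_t\zeta,\qquad\rho_t=h\big(1-|t-t_0-N|/N\big).$$

For every realization, $\|\theta_t-\theta_{t-1}\|\le\delta$, $\|\theta_t\|\le N\delta\le\varepsilon_0$, and (9) holds. With $b$ applied coordinatewise,

$$f_t(x)-f_{t-1}(x)=-\frac{3\mu}2\Big\langle\theta_t-\theta_{t-1},\ b(x)-\frac{\theta_t+\theta_{t-1}}2\Big\rangle.$$

Since $b$ is 1-Lipschitz and $b(\theta_{t-1})=\theta_{t-1}$, assumption 5 follows from $c_2\ge2\mu\delta$. Thus every realization of the vectors $\zeta$ defines a problem with the required properties.

*Step 4: the error in one episode.* Consider any episode after the first. Condition on the observer's randomization, on $U$, on the vectors $\zeta$ of earlier episodes, and on the noise up to time $t_0$. Each input is then a function of the preceding observations of this episode.

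Let $Q$ be the joint density of $\zeta$ and $y_{t_0+1},\dots,y_{t_0+N}$. It is the product of $\prod_i\nu(\zeta_i)$ and the factors

$$\sigma_t^{-1}\nu\big((y_t-f_t(x_t)-v_{t^-})/\sigma_t\big),$$

where $v_{t^-}=y_{t^-}-f_{t^-}(x_{t^-})$ if $t^->t_0$. Define

$$g^i_t=\frac{\partial f_t}{\partial\zeta_i}(x_t)=\frac{3\mu}2\rho_t\big(\rho_t\zeta_i-b(x_{t,i})\big),$$

and $g_t^i=0$ for $t\le t_0$. The score $\partial_{\zeta_i}\ln Q$ is the sum of $(\nu'/\nu)(\zeta_i)$ and martingale differences, one for each fresh noise variable. Hence

$$\mathcal I_i:=\mathrm E(\partial_{\zeta_i}\ln Q)^2=\pi^2+\pi^2\,\mathrm E\sum_t\frac{(g^i_t-g^i_{t^-})^2}{\sigma_t^2}.$$

We have $|g_t^i|\le a:=21\mu h^2/4$. One step of $\rho_t$ changes $g_t^i$ by at most $2a/N$, and a change of $x_{t,i}$ changes it by at most $2a$. If coordinate $i$ changes $m_i$ times during these $N$ steps, the variation of $g^i$ is therefore at most $2a(1+m_i)$.

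Admissibility gives $d^{-1}\sum_im_i\le2N/k$. Using (A.9) and $N\ge k$, we obtain

$$\frac1d\sum_i\mathcal I_i\le\pi^2\Big(1+\frac{168\cdot15\,a^2N}{k\sigma_*^2}\Big)\le\pi^2\Big(1+\Big(\frac{10N\delta}{\varepsilon_0}\Big)^5\Big)\le2\pi^2.$$

We now apply the van Trees argument [22]. Let $\widehat\zeta$ be the projection of $\widehat\theta_{t_0+N}/h$ onto $[-1,1]^d$. The density $Q$ is continuously differentiable in $\zeta_i$ and vanishes at $\zeta_i=\pm1$. Integration by parts gives

$$\mathrm E\big[(\widehat\zeta_i-\zeta_i)\,\partial_{\zeta_i}\ln Q\big]=1.$$

By the Cauchy–Schwarz inequality, $\mathrm E(\widehat\zeta_i-\zeta_i)^2\ge1/\mathcal I_i$. By convexity of $1/x$,

$$h^2\,\mathrm E\|\widehat\zeta-\zeta\|^2\ge\frac{dh^2}{2\pi^2}=\frac{(N\delta)^2}{2\pi^2}. \tag{A.10}$$

This bound persists when the conditioning is removed.

*Step 5: a fixed problem.* The loss in (A.10) is bounded by $4dh^2$ and does not exceed $\|\widehat\theta_{t_0+N}-\theta_{t_0+N}\|^2$. Take its conditional expectation given the whole sequence of vectors $\zeta$, and apply the reverse Fatou lemma over the episodes. For some fixed sequence we obtain $L\ge N\delta/(\sqrt2\pi)$. Since $N\delta\ge\varepsilon_0/20$, this exceeds $\varepsilon_0/100$. ∎

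**Proof of Theorem 4.** Each block is updated once per cycle, and the other blocks do not enter its observations. A cycle of (11) is therefore the update $\widehat\theta-\alpha\widehat g$ with

$$\widehat g=\sum_uP_u\Delta\,\frac{y_{2u}-y_{2u-1}}{2\beta}.$$

Keep the notation $z,Z$, and put $D=2k\delta$. For $j=0,1$, the vector $e^{(j)}=\sum_uP_u(\theta_{2u-j}-\theta_0)$ is a sum of orthogonal projections of the increments $\theta_t-\theta_{t-1}$, $t\le2k$. Hence $[\![e^{(j)}]\!]\le D$.

Apply (A.4) and Lemma 1 in each block, and sum over the blocks by the Cauchy–Schwarz inequality. This gives (A.5). Lemma 1 and Condition B also give

$$[\![P_u\widehat g]\!]\le\frac{\sqrt s}{2\beta}\Big(\sigma+2\beta c_1+M\beta^2s+M\beta\sum_{j=0}^1[\![P_u(z-e^{(j)})]\!]+c_2[\![P_u(z-e^{(1)})]\!]+c_2\delta\Big).$$

Taking the Euclidean norm over $u$ and using $\sqrt k\,\delta\le D$, we find

$$[\![\widehat g]\!]\le\sqrt s\,(M+c_2/\beta)(Z+D)+\sqrt d\,(\sigma/\beta+c_1+M\beta s).$$

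Lemma 2 yields (7) at the ends of the cycles. Inside a cycle, each block of the estimate equals its value at one of the two ends, so (7) holds at all times with a larger constant. The choice (8) is handled as in Theorem 1.

For the lower bound, apply Theorem 3 in class (a) with $\sigma/2$ in place of $\sigma$. Its functions are separable, and Step 3 of its proof applies to each block. The offsets

$$f_t(P_u\theta_t)=\frac{3\mu}4\|\theta_t-P_u\theta_t\|^2$$

change by at most $2\mu\varepsilon_0\delta$ per step. For small $\delta$ this is at most $\sigma/2$, so Condition B holds. ∎
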